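# Size and integrality gap of formulations using partition variables for single machine scheduling around an unrestrictive common due date

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falq, Fouilhoux and Kedad-Sidhoum gave two mixed integer formulations for minimizing the weighted earliness and tardiness of $n$ tasks around an unrestrictive common due date. They proposed to reinforce them by inequalities on the variables describing the early/tardy partition. We determine how far this can go when the inequalities do not depend on the penalties. For every fixed $G>1$, an integrality gap of at most $G$ requires $\Omega(n^{\lceil 2G/(G-1)\rceil})$ inequalities, even with auxiliary variables and unit processing times. For equal processing times, clique inequalities attain this bound for every $G$. For arbitrary processing times, the triangle inequalities have worst-case gap exactly $3$, and the Sherali–Adams relaxation on sets of $k\ge3$ tasks has worst-case gap $1+\Theta(1/k)$. In the worst case, a bounded gap therefore costs $\Theta(n^3)$ inequalities, a fixed gap below $3$ costs $\Omega(n^4)$, and a gap of $1+\varepsilon$ costs $n^{\Theta(1/\varepsilon)}$ for fixed $0<\varepsilon\le1$.

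**Keywords:** Just-in-time scheduling, integrality gap, triangle inequalities, extended formulations

## 1 Introduction

A set $J$ of $n\ge2$ tasks is to be processed without preemption on one machine. Task $j$ has a processing time $p_j>0$ and unit penalties $\alpha_j,\beta_j>0$. Given a due date $d$, a schedule with completion times $(C_j)$ costs
$$\sum_{j\in J}\big(\alpha_j[d-C_j]^++\beta_j[C_j-d]^+\big).$$
We assume that $d$ is *unrestrictive*, that is $d\ge\sum_jp_j$, and write OPT for the minimum cost. With symmetric penalties the problem is already NP-hard [9], but has a fully polynomial approximation scheme [11].

Some optimal schedule is a *$d$-block*: it has no idle time and one task completes at $d$. Once the early tasks are chosen, the best sequence is found by sorting. Falq, Fouilhoux and Kedad-Sidhoum [7] derive two formulations from these facts. Formulation (F1) uses earliness and tardiness variables with Queyranne's inequalities [15]. Formulation (F2) is compact and uses only the variables describing the partition.

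They observe numerically that the two linear relaxations give the same weak bound. Padberg's triangle inequalities [14] improve it considerably: on their $60$-task instances, the relative distance to the optimum falls from $92.8\%$ to $23.5\%$. They suggest looking for further inequalities on the partition variables, and leave open what such inequalities can guarantee.

Related questions have been studied for other criteria. Convex and semidefinite relaxations have bounded gap for weighted completion time [17, 1], and lower bounds on formulation size and on lift-and-project methods are known for the makespan [18, 19]. The analyses for completion times use the fact that each task pays for its own processing time, which an early task does not.

In this article, we bound the number of inequalities needed to reach a given ratio between OPT and the linear bound. A *strengthening* is a valid linear system on the partition variables, with auxiliary variables allowed, that does not depend on the penalties. For $G>1$, let
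$$k(G)=\left\lceil\frac{2G}{G-1}\right\rceil,$$
which is the least integer $k\ge3$ with $k/(k-2)\le G$. We prove the following.

1. A strengthening with gap at most $G$ has $\Omega(n^{k(G)})$ inequalities, already for unit processing times (Theorem 4).
2. For equal processing times, $O(n^{k(G)})$ clique inequalities give gap at most $G$ (Theorem 6).
3. For arbitrary processing times, the worst-case gap of the triangle inequalities is exactly $3$ (Theorem 8). By the first result, no strengthening of size $o(n^3)$ has bounded worst-case gap, and none of size $o(n^4)$ has a smaller one.
4. For arbitrary processing times, the Sherali–Adams relaxation on sets of $k\ge3$ tasks, of size $O(n^k)$, has worst-case gap between $k/(k-2)$ and $1+C/k$, where $C$ is an absolute constant (Theorem 10).

The lower bound follows the method of Chan, Lee, Raghavendra and Steurer [4], developed further in [13, 10], which compares small linear programs with Sherali–Adams relaxations. Their general transfer theorem would give the exponent $(k(G)-1)/2$, and we need a finer count to reach $k(G)$. Most of the work lies in the three rounding theorems, which show how tight this bound is.

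Section 2 presents the relaxations and a lemma common to all our roundings. Section 3 proves the lower bound. Sections 4, 5 and 6 give the upper bounds. One longer proof is placed in the Appendix.

## 2 Linear relaxations using partition variables

For $S\subseteq J$ and a vector $v$, we write $S^<=\{(i,j)\in S^2: i<j\}$, $v(S)=\sum_{j\in S}v_j$ and $\bar v_j=1-v_j$. Set
$$a_j=\alpha_j/p_j,\qquad b_j=\beta_j/p_j,\qquad w^E_{ij}=p_ip_j\min(a_i,a_j),\qquad w^T_{ij}=p_ip_j\min(b_i,b_j).$$
If $\delta\in\{0,1\}^J$ indicates the early tasks, sorting each side of $d$ by ratio gives the cost
$$f(\delta)=\sum_{J^<}\big(w^E_{ij}\delta_i\delta_j+w^T_{ij}\bar\delta_i\bar\delta_j\big)+\sum_j\beta_jp_j\bar\delta_j,$$
and $\mathrm{OPT}=\min f$ [7, Section 4].

For $\tau\ge0$, the *level sets* are $A(\tau)=\{j:a_j>\tau\}$ and $B(\tau)=\{j:b_j>\tau\}$. We often use that $\min(a_i,a_j)$ is the measure of $\{\tau:i,j\in A(\tau)\}$, and likewise for $b$.

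• *The relaxations of (F1) and (F2)*

We denote by $\mu$ the relaxed value of $\delta$. The variables $x_{ij}$ of [7] indicate whether $\delta_i\ne\delta_j$. We replace them by the equivalent variables $y_{ij}=(\mu_i+\mu_j-x_{ij})/2$, which stand for $\delta_i\delta_j$. Put $y_{ji}=y_{ij}$, $y_{jj}=\mu_j$ and $\bar y_{ij}=1-\mu_i-\mu_j+y_{ij}$. The relaxation of (F2) minimizes
$$h(\mu,y)=\sum_{J^<}\big(w^E_{ij}y_{ij}+w^T_{ij}\bar y_{ij}\big)+\sum_j\beta_jp_j\bar\mu_j$$
subject to
$$[\mu_i+\mu_j-1]^+\le y_{ij}\le\min(\mu_i,\mu_j).\tag{1}$$
The relaxation of (F1) minimizes $\sum_j(\alpha_je_j+\beta_jt_j)$ subject to (1), to $0\le e_j\le\mu_j(p(J)-p_j)$ and $0\le t_j\le\bar\mu_jp(J)$, and to
$$\sum_Sp_je_j\ge\sum_{S^<}p_ip_jy_{ij},\qquad\sum_Sp_jt_j\ge\sum_{S^<}p_ip_j\bar y_{ij}+\sum_Sp_j^2\bar\mu_j\qquad(S\subseteq J).\tag{2}$$
The next lemma allows us to treat both at once.

**Lemma 1.** *For fixed $(\mu,y)$ satisfying (1), the minimum over $(e,t)$ in the relaxation of (F1) is $h(\mu,y)$.*

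*Proof.* Integrating (2) over the level sets shows that the minimum is at least $h(\mu,y)$. Conversely, let $e_j=\sum_ip_iy_{ij}$, summed over the tasks before $j$ in an order of nonincreasing $a$. Let $t_j=p_j\bar\mu_j+\sum_ip_i\bar y_{ij}$, summed likewise for $b$. The cost is $h(\mu,y)$, and the constraints follow from $0\le y_{ij}\le\mu_j$ and $0\le\bar y_{ij}\le\bar\mu_j$. ∎

• *Strengthenings*

A *strengthening of size $R$* is a polyhedron in $(\mu,y)$ and any auxiliary variables, described by $R$ inequalities and any number of equations. Its projection on $(\mu,y)$ must satisfy (1) and contain $(\delta,(\delta_i\delta_j))$ for every $\delta\in\{0,1\}^J$. It may depend on $p$, but not on $\alpha$ or $\beta$. Its *gap* is at most $G$ if $\mathrm{OPT}\le G\,h$ at all its points, for all penalties. The *worst-case gap* of a family of strengthenings is the supremum of their gaps.

The Sherali–Adams relaxation [16] gives a strengthening $\mathcal L_k$ of size $O(n^k)$. Its variables describe a probability distribution $\pi_K$ on $\{0,1\}^K$ for every $K\subseteq J$ with $|K|\le k$. These distributions agree on common coordinates, and $\mu,y$ are their first and second moments.

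• *Rounding away from one half*

For an integer $\kappa\ge3$, define
$$\lambda=\frac{\kappa}{\kappa-2},\qquad r_j=\min\Big(1,\ \lambda\big[\mu_j-\tfrac1\kappa\big]^+\Big),\qquad M=\Big\{j:\tfrac1\kappa<\mu_j<1-\tfrac1\kappa\Big\}.$$
All our roundings make task $j$ early with probability $r_j$. They differ only in the correlations within $M$.

**Lemma 2.** *Let $(\mu,y)$ satisfy (1), let $\delta\in\{0,1\}^J$ be random with mean $r$, and put $\Delta_{ij}=\mathbb E\delta_i\delta_j-\lambda y_{ij}$ and $\bar\Delta_{ij}=\mathbb E\bar\delta_i\bar\delta_j-\lambda\bar y_{ij}$. Then $\Delta_{ij}=\bar\Delta_{ij}$ and $\Delta_{jj}=-\lambda/\kappa$ for $i,j\in M$, and*
$$\mathbb Ef(\delta)-\lambda h(\mu,y)\le\sum_{M^<}(w^E_{ij}+w^T_{ij})\Delta_{ij}-\frac\lambda\kappa\sum_M\beta_jp_j.\tag{3}$$

*Proof.* For $i,j\in M$, we have $\bar\Delta_{ij}-\Delta_{ij}=1-\lambda+2\lambda/\kappa=0$ and $\Delta_{jj}=r_j-\lambda\mu_j=-\lambda/\kappa$.

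Let $i\notin M$ and $j\in J$, possibly equal. If $r_i=0$, then $\Delta_{ij}\le0$. If $r_i=1$, then $\mu_i\ge1-1/\kappa$, and (1) gives $\mathbb E\delta_i\delta_j=r_j\le\lambda[\mu_j-1/\kappa]^+\le\lambda y_{ij}$. Replacing $\mu$ by $\bar\mu$ replaces $r$ by $\bar r$, so $\bar\Delta_{ij}\le0$ as well. Dropping these nonpositive terms gives (3). ∎

## 3 A lower bound on the number of inequalities

Fix $G>1$, and let $k=k(G)$ and $\ell=k-1\ge2$. Then $1-2/\ell<1/G$. In this section, $\mathbb E$ is the uniform average on $\{0,1\}^J$, and $g^K=\mathbb E[g\mid\delta_K]$.

### 3.1 A family of instances

Consider a set $S$ of $m$ tasks with $p_j=1$, $\alpha_j=m$ and $\beta_j=1$. Their cost is
$$f_S(\delta)=m\binom{\delta(S)}2+\binom{m-\delta(S)+1}2.$$
Its minimum is $\binom m2$, attained when $\delta(S)=1$. For a function $\varphi$ of $\delta_S$, define
$$\Lambda_S\varphi=\varphi(0)+\frac1\ell\sum_{j\in S}\big(\varphi(\mathbb 1_j)-\varphi(0)\big).$$
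This functional corresponds to $\mu_j=1/\ell$ and $y_{ij}=0$, a standard fractional point for stable sets in a clique (see [12]). It has two useful properties.

- If $\varphi\ge0$ depends on at most $\ell$ coordinates, then $\Lambda_S\varphi\ge0$, since it is a convex combination of values of $\varphi$.
- For every $\varphi$, we have $|\Lambda_S\varphi|\le D\,\mathbb E|\varphi|$, where $D=m2^m$.

We have $\Lambda_Sf_S=\binom{m+1}2-m^2/\ell$, whose ratio to $\binom m2$ tends to $1-2/\ell$. We can therefore fix $m\ge k$, depending only on $G$, such that
$$\phi_S=f_S-\frac1G\binom m2\qquad\text{satisfies}\qquad\Lambda_S\phi_S=-\eta<0.$$

### 3.2 From local inequalities to arbitrary ones

We use an entropy argument of the type found in [4, 13].

**Lemma 3.** *Let $0\le g\le T$ with $\mathbb Eg=1$, and let $\varepsilon>0$. There is $K\subseteq J$ with $|K|\le2m\varepsilon^{-2}\ln T$ such that $\mathbb E|g^S-g^{S\cap K}|\le\varepsilon$ for every set $S$ of $m$ tasks.*

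*Proof.* Let $\operatorname{Ent}(K)=\mathbb E[g^K\ln g^K]\in[0,\ln T]$. By Pinsker's inequality,
$$\operatorname{Ent}(K\cup S)-\operatorname{Ent}(K)=\mathbb E\Big[g^{K\cup S}\ln\frac{g^{K\cup S}}{g^K}\Big]\ge\frac12\big(\mathbb E|g^{K\cup S}-g^K|\big)^2.$$
Start from $K=\emptyset$, and replace $K$ by $K\cup S$ as long as some $S$ has $\mathbb E|g^{K\cup S}-g^K|>\varepsilon$. This stops after at most $2\varepsilon^{-2}\ln T$ steps. Conditioning on $\delta_S$ turns $g^{K\cup S}-g^K$ into $g^S-g^{S\cap K}$, and does not increase its mean absolute value. ∎

**Theorem 4.** *For every fixed $G>1$, any strengthening with gap at most $G$ for $n$ tasks of unit processing time has size $\Omega(n^{k(G)})$.*

*Proof.* Let $R$ be the size, and assume $n\ge m$. For each $\delta$, fix a point of the strengthening that projects to $(\delta,(\delta_i\delta_j))$. The slacks of the inequalities at these points are nonnegative functions of $\delta$. Add the constant function and discard zero functions. After scaling, we obtain at most $R+1$ functions $g_i\ge0$ of mean $1$. Let $T_i=\max g_i$.

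The first step is to write each $\phi_S$ as a nonnegative combination of the $g_i$. Give the tasks of $S$ the penalties of Section 3.1, and the other tasks penalties $\alpha_j=\beta_j=\zeta>0$. Then $\mathrm{OPT}\ge\binom m2$, so $h\ge\binom m2/G$ is valid for the strengthening. By Farkas' lemma, $f-\binom m2/G$ lies in the cone generated by the $g_i$. This cone is closed and does not depend on $\zeta$, and $f\to f_S$ as $\zeta\to0$. Hence
$$\phi_S=\sum_ic_{S,i}\,g_i,\qquad c_{S,i}\ge0.$$
Let $\Phi=\max\phi_S$, which depends only on $G$. Taking means, and evaluating at a maximizer of $g_i$, we get
$$\sum_ic_{S,i}\le\Phi,\qquad c_{S,i}\le\Phi/T_i.\tag{4}$$

The second step is to apply $\Lambda_S$ to $\phi_S=\sum_ic_{S,i}\,g_i^S$. Let $K_i$ be given by Lemma 3 for $g_i$ and $\varepsilon=\eta/(2D\Phi)$. If $|S\cap K_i|\le\ell$, then $\Lambda_Sg_i^S\ge-D\varepsilon$. In all cases, $\Lambda_Sg_i^S\ge-D$. Using (4),
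$$\eta\le\frac\eta2+D\Phi\sum_{i:\ |S\cap K_i|\ge k}\frac1{T_i}.$$
A uniformly random set $S$ of $m$ tasks satisfies $|S\cap K_i|\ge k$ with probability at most $(m|K_i|/n)^k$. Averaging over $S$ gives
$$\frac{\eta}{2D\Phi}\le\Big(\frac{2m^2}{\varepsilon^2n}\Big)^k\sum_i\frac{(\ln T_i)^k}{T_i}\le\Big(\frac{2m^2}{\varepsilon^2n}\Big)^k(R+1)\,k!.$$
All quantities other than $n$ and $R$ depend only on $G$. ∎

In particular, the relaxations of (F1) and (F2) have unbounded gap.

### 3.3 Other encodings

Changing the variables does not help if the data appear only in the objective. An *ordered partition* is a sequence of early tasks and a sequence of tardy tasks, packed on either side of $d$. A *data-free formulation* is a polyhedron with a designated point for each ordered partition, both depending only on $n$. For each instance, it has an affine objective that gives the cost of every ordered partition at its point.

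**Corollary 5.** *For fixed $G>1$, a data-free formulation whose minimum is at least $\mathrm{OPT}/G$ on all instances has $\Omega(n^{k(G)})$ inequalities.*

*Proof.* Fix one ordered partition for each $\delta$, and repeat the preceding proof with $p_j=\alpha_j=\beta_j=\zeta$ outside $S$. The tasks of $S$ are identical, so the cost of this ordered partition tends to $f_S(\delta)$. ∎

Some restriction on the formulation is necessary. For unit processing times, assigning tasks to time slots gives an exact formulation of size $O(n^2)$. It both encodes the sequence and relies on the processing times.

For a restrictive due date, [7] proposes a third formulation (F3). No strengthening bounds its gap. Indeed, take three tasks with $p_j=\alpha_j=\beta_j=1$ and $d=2$, so that the optimum is $2$. In the notation of [7], the point $\delta=x=e'=b=0$, $t'_j=a=2$, $\gamma_j=1/3$ satisfies the relaxation of (F3). It has cost $0$, although $(\delta,x)$ is integral.

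## 4 Clique inequalities for equal processing times

For $z\ge0$, let $\psi(z)=\max_{t\in\mathbb N}\big(tz-\binom{t+1}2\big)$. The maximum is attained at $t=\lfloor z\rfloor$. This convex function interpolates $z(z-1)/2$ linearly between the integers, so $\psi(z)\ge z(z-1)/2$. The clique inequalities [14] on at most $k$ tasks are
$$\sum_{K^<}y_{ij}\ge\psi(\mu(K))\qquad(K\subseteq J,\ |K|\le k).\tag{5}$$
For fixed $k$, they amount to $O(n^k)$ linear inequalities. The next theorem shows that Theorem 4 is tight for every $G$.

**Theorem 6.** *For equal processing times and every $k\ge3$, the system (1), (5) has worst-case gap exactly $k/(k-2)$.*

*Proof.* A smaller gap would require size $\Omega(n^{k+1})$ by Theorem 4. For the upper bound, we use Lemma 2 with $\kappa=k$.

The sets $M\cap A(\tau)$ and $M\cap B(\tau)$ form two chains, and the incidence matrix of a union of two chains is totally unimodular. Hence there is a random $\delta\in\{0,1\}^J$ with mean $r$ such that $\lfloor r(A)\rfloor\le\delta(A)\le\lceil r(A)\rceil$ for each of these sets $A$. Then $\sum_{A^<}\mathbb E\delta_i\delta_j=\psi(r(A))$. By (3) and integration over the levels, it suffices to show that
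$$\lambda\sum_{A^<}y_{ij}\ge\psi(r(A))\qquad\text{for all nonempty }A\subseteq M.$$

→ If $|A|\le k$, let $t=\lfloor r(A)\rfloor\le|A|-1$. Since $\lambda\mu(A)=r(A)+\frac{\lambda-1}2|A|$, inequality (5) gives
$$\lambda\sum_{A^<}y_{ij}\ge\lambda t\,\mu(A)-\lambda\binom{t+1}2=\psi(r(A))+\frac{\lambda-1}2\,t\,(|A|-t-1)\ge\psi(r(A)).$$

→ If $|A|>k$, let $\mu_0$ and $r_0$ be the averages of $\mu$ and $r$ on $A$, and $y_0$ the average of $y$ on $A^<$. Averaging (5) over the $k$-subsets of $A$ gives $k(k-1)y_0\ge k\mu_0(k\mu_0-1)$. Since $k\mu_0=1+(k-2)r_0\ge(k-1)r_0$, we obtain $\lambda y_0\ge r_0^2$. For a binomial variable $Z$ with parameters $|A|$ and $r_0$,
$$\lambda\sum_{A^<}y_{ij}\ge\binom{|A|}2r_0^2=\mathbb E\psi(Z)\ge\psi(r(A)).\qquad∎$$

## 5 Triangle inequalities for arbitrary processing times

With unequal processing times, balancing the number of early tasks is no longer enough. We correlate the tasks through a two-colouring instead. Of the four families of triangle inequalities, we only need
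$$y_{ij}+y_{il}+y_{jl}\ge\mu_i+\mu_j+\mu_l-1,\tag{6}$$
which reads $x_{ij}+x_{il}+x_{jl}\le2$ in the variables of [7]. By (1), it also holds when indices are repeated.

### 5.1 Triangle-free graphs and cuts

We need a weighted form of Mantel's theorem. Such results are known for product weights [3], by Zykov's symmetrization, and for ultrametric weights [5, Section 7], by contracting two sibling leaves. The proof below is a contraction of the same kind.

**Lemma 7.** *Let $\xi,\zeta\in\mathbb R_+^m$, and give each pair $i<j$ the weight $\xi_i\zeta_j$. For every triangle-free graph $H$ on $\{1,\dots,m\}$, some cut of the complete graph has weight at least that of $H$.*

*Proof.* We use induction on $m$, the case $m\le1$ being trivial. Let $W=\{3,\dots,m\}$, and let $N_1,N_2$ be the neighbourhoods of $1$ and $2$ in $W$.

→ If $1$ and $2$ are not adjacent, keep the one with larger $\zeta(N_i)$, give it the $\xi$-value $\xi_1+\xi_2$, and delete the other. The weight of $H$ does not decrease. Take a cut by induction, and put the deleted vertex on the side of the kept one. With the original values of $\xi$, this cut has the same weight.

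→ If $1$ and $2$ are adjacent, then $N_1\cap N_2=\emptyset$. Keep the one with larger $\xi$, give it the $\xi$-value $|\xi_1-\xi_2|$, and delete the other. The weight of $H$ decreases by
$$\xi_1\zeta_2+\min(\xi_1,\xi_2)\big(\zeta(N_1)+\zeta(N_2)\big)\le\xi_1\zeta_2+\min(\xi_1,\xi_2)\,\zeta(W).$$
Take a cut by induction, and put the deleted vertex opposite the kept one. With the original values of $\xi$, the weight of the cut increases by exactly the right-hand side. ∎

### 5.2 The gap of the triangle inequalities

**Theorem 8.** *For arbitrary processing times, the system (1), (6) has worst-case gap exactly $3$. The same holds with all the triangle inequalities.*

*Proof.* These systems have size $O(n^3)$, so Theorem 4 excludes a smaller gap. For the upper bound, we use Lemma 2 with $\kappa=\lambda=3$. On $M$ we have $r_j=3\mu_j-1$, and (6) becomes
$$3(y_{ij}+y_{il}+y_{jl})\ge r_i+r_j+r_l.\tag{7}$$

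We first deal with the earliness weights. By (7), the pairs of $M$ with $3y_{ij}<(r_i+r_j)/2$ form a triangle-free graph $H$. Put $v_j=\min(r_j,\bar r_j)$ and $L_{ij}=[r_i+r_j-1]^+$. We have $3y_{ij}\ge L_{ij}$ by (1), and
$$\frac{r_i+r_j}2-L_{ij}=\frac12\min(r_i+r_j,\ \bar r_i+\bar r_j)\ge\sqrt{v_iv_j}.$$
Consequently,
$$3y_{ij}\ge L_{ij}+\sqrt{v_iv_j}\cdot\mathbb 1[ij\notin H].\tag{8}$$

Number $M$ by nonincreasing $a_j$. For $i<j$, we then have $w^E_{ij}\sqrt{v_iv_j}=(p_i\sqrt{v_i})(\alpha_j\sqrt{v_j})$. For these weights, Lemma 7 gives a two-colouring of $M$ whose monochromatic pairs weigh no more than the pairs outside $H$.

Draw one uniform number $\theta\in[0,1]$. A task $j$ of the first colour is early if $\theta<r_j$, and one of the second colour is early if $\theta>1-r_j$. For different colours, $\mathbb E\delta_i\delta_j=L_{ij}$. For equal colours,
$$\mathbb E\delta_i\delta_j=\min(r_i,r_j)=L_{ij}+\min(v_i,v_j)\le L_{ij}+\sqrt{v_iv_j}.$$
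Together with (8), this gives $\sum_{M^<}w^E_{ij}\Delta_{ij}\le0$.

We now deal with the tardiness weights. For nonempty $B\subseteq M$, multiply (7) by $p_ip_jp_l$ and sum over $B^3$. This yields
$$3\sum_{i,j\in B}p_ip_jy_{ij}\ge p(B)\sum_Bp_jr_j\ge\mathbb E\Big(\sum_Bp_j\delta_j\Big)^2.$$
Since $\Delta_{jj}=-1$, we deduce $\sum_{B^<}p_ip_j\Delta_{ij}\le\frac12\sum_Bp_j^2$. Integrating over $B=M\cap B(\tau)$ gives $\sum_{M^<}w^T_{ij}\Delta_{ij}\le\frac12\sum_M\beta_jp_j$. The right-hand side of (3) is therefore nonpositive. ∎

The proof is constructive: as $\theta$ varies, it produces $O(n)$ schedules, one of which costs at most $3h(\mu,y)$.

## 6 Higher order relaxations for arbitrary processing times

Fix a point of $\mathcal L_k$. For a function of at most $k$ coordinates, $\tilde{\mathbb E}$ denotes its mean under the corresponding distribution $\pi_K$. We extend $\tilde{\mathbb E}$ linearly to sums of such functions.

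For $j\in M$, let $u_j=\min(\mu_j,\bar\mu_j)\in(1/\kappa,1/2]$. The *rare side* of $j$ is the early side if $\mu_j\le1/2$, and the tardy side otherwise. Define
$$z_j=\frac{\mathbb 1[j\text{ is on its rare side}]}{u_j},\qquad\gamma_{ij}=\begin{cases}\tilde{\mathbb E}z_iz_j&\text{if $i$ and $j$ have the same rare side,}\\0&\text{otherwise,}\end{cases}$$
and, for $F\subseteq M$,
$$\Psi(F)=\sum_{F^<}(w^E_{ij}+w^T_{ij})\sqrt{u_iu_j}\,\gamma_{ij}+\sum_F\beta_jp_j.$$

The next lemma rounds without changing the means, at a loss of order $\Psi/k$. It is proved in the Appendix. We then recover this loss by moving the means from $\mu$ to $r$.

**Lemma 9.** *There is an absolute integer constant $C_0\ge1$ with the following property. If $N\ge\kappa$ is an integer and $k\ge80N$, then for every $F\subseteq M$ there is a random $\delta\in\{0,1\}^F$ with $\mathbb E\delta_j=\mu_j$ and*
$$\sum_{F^<}(w^E_{ij}+w^T_{ij})(\mathbb E\delta_i\delta_j-y_{ij})\le\frac{C_0}N\Psi(F).$$

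**Theorem 10.** *There is an absolute constant $C$ such that, for every $k\ge3$, the worst-case gap of $\mathcal L_k$ for arbitrary processing times lies between $k/(k-2)$ and $1+C/k$.*

*Proof.* The lower bound follows from Theorem 4. Let $C=960C_0$, $\kappa=\lfloor k/(80C_0)\rfloor$ and $N=C_0\kappa$. If $\kappa<3$, then $1+C/k\ge3$ and Theorem 8 applies. Otherwise $\lambda=\kappa/(\kappa-2)\le1+C/k$, and we show that the gap is at most $\lambda$.

Draw a threshold $\theta$ with
$$\Pr(\theta<u)=\lambda\Big(1-\frac1{\kappa u}\Big)\qquad(1/\kappa\le u\le1/2).$$
This function increases from $0$ to $1$. Round the set $F_\theta=\{j\in M:u_j>\theta\}$ by Lemma 9. Put every other task of $M$ opposite its rare side, and set $\delta_j=r_j$ outside $M$. A task $j\in M$ is then on its rare side with probability $\lambda(u_j-1/\kappa)$, so $\mathbb E\delta=r$.

Let $\epsilon_{ij}(\theta)=\mathbb E[\delta_i\delta_j\mid\theta]-y_{ij}$ if $i,j\in F_\theta$, and $\epsilon_{ij}(\theta)=0$ otherwise. In the first case it also equals $\mathbb E[\bar\delta_i\bar\delta_j\mid\theta]-\bar y_{ij}$.

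Take distinct $i,j\in M$ with $u_j\le u_i$. Let $y^*$ be $y_{ij}$ if the rare side of $j$ is early, and $\bar y_{ij}$ otherwise. Both tasks can be on that side only if $\theta<u_j$, and then both are in $F_\theta$. Since $\Delta_{ij}=\bar\Delta_{ij}$,
$$\Delta_{ij}=\mathbb E\epsilon_{ij}+\big(\Pr(\theta<u_j)-\lambda\big)y^*=\mathbb E\epsilon_{ij}-\frac{\lambda y^*}{\kappa u_j}\le\mathbb E\epsilon_{ij}-\frac\lambda\kappa\sqrt{u_iu_j}\,\gamma_{ij}.$$
The last step uses $y^*/u_j=u_i\gamma_{ij}$ when the rare sides agree. Inequality (3) now gives
$$\mathbb Ef(\delta)-\lambda h(\mu,y)\le\frac{C_0}N\,\mathbb E\Psi(F_\theta)-\frac\lambda\kappa\Psi(M)\le0.\qquad∎$$

For fixed $0<\varepsilon\le1$, the least size of a strengthening with gap $1+\varepsilon$ is thus, in the worst case over $p$, between $\Omega(n^{\lceil2+2/\varepsilon\rceil})$ and $O(n^{\lceil C/\varepsilon\rceil})$.

## 7 Conclusion

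The triangle inequalities tested in [7] are, up to a constant factor, the smallest strengthening with bounded worst-case gap, and no strengthening of size $o(n^4)$ improves on their gap. Beyond them, each further power of $n$ lowers the best possible gap to $2$, then $5/3$, then $3/2$, and so on. These values are attained for equal processing times.

For arbitrary processing times and $k\ge4$, we determine the gap of $\mathcal L_k$ only up to the constant in $1+\Theta(1/k)$, and our constant is large. Whether this gap is always $k/(k-2)$ remains open. Our lower bound also counts all the inequalities of a family. It leaves room for large families with efficient separation, and for inequalities that involve the earliness and tardiness variables.

## Appendix: Proof of Lemma 9

We use two known ideas: conditioning on a random sample, as for exchangeable sequences and dense problems [6, 8, 2], and gluing local distributions along a path [20]. Here the weights may range over arbitrarily many scales, the two ratio orders are unrelated, and a few long tasks may dominate a level set. We therefore build one scale for both orders, treat the dominating tasks separately, and thin the samples geometrically with the distance between scales.

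All sets, including the level sets, are now subsets of $F$, and $\Psi=\Psi(F)$. We write $v_A$ for the vector equal to $v$ on $A$ and to $0$ elsewhere, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants in $O(\cdot)$ are absolute. Put
$$q_j=p_j\sqrt{u_j},\qquad c_j=a_jq_j,\qquad\chi_j=\frac{\delta_j-\mu_j}{\sqrt{u_j}}=\pm\sqrt{u_j}\,(z_j-1).$$
Then $\tilde{\mathbb E}\chi_j=0$ and $\tilde{\mathbb E}\chi_j^2\le1$. Multiplying $p,\alpha,\beta$ by a common constant, we may assume that $q_j>1$ for all $j$.

• *Quantities bounded by $\Psi$*

For $v\ge0$, let $\Gamma(v)=\sum_{i,j}v_iv_j\gamma_{ij}$, and let $\Gamma^\circ(v)$ be the same sum over $i\ne j$. Since $\gamma\ge0$, both are nondecreasing and superadditive in $v$. Let $A'(\tau)=\{j:1/a_j>\tau\}$. From $\gamma_{jj}=1/u_j$ and $c_ic_j\min(1/a_i,1/a_j)=q_iq_j\min(a_i,a_j)$, we get
$$\int\Gamma^\circ(q_{A(\tau)})\,d\tau=\int\Gamma^\circ(c_{A'(\tau)})\,d\tau\le2\Psi,\qquad\int\Gamma(q_{B(\tau)})\,d\tau\le2\Psi.\tag{9}$$

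For $v>0$, order $F$ by nonincreasing $v_j/u_j$, breaking ties by index. Let $\operatorname{rest}_v(A)$ be the set of tasks of $A$ whose predecessors in $A$ have total $u$-value at least $8$. This set is nondecreasing in $A$, and $u(A\setminus\operatorname{rest}_v(A))\le8.5$.

**Claim 1.** *For $v\ge0$, $\Gamma(v)\ge v(F)^2/4$. For $v>0$ and any $A$, $\Gamma(v_{\operatorname{rest}_v(A)})\le2\Gamma^\circ(v_A)$.*

*Proof.* Suppose first that $v\ne0$ is supported on tasks with the same rare side. Draw $i_1,\dots,i_k$ independently, with probabilities proportional to $v$. For each outcome, $\tilde{\mathbb E}(\sum_lz_{i_l})^2\ge k^2$, because at most $k$ tasks are involved and $\tilde{\mathbb E}z_j=1$. Averaging gives $k\kappa+k(k-1)\Gamma(v)/v(F)^2\ge k^2$. As $k\ge2\kappa$, we obtain $\Gamma(v)\ge v(F)^2/2$. Adding the bounds for the two sides proves the first statement.

For the second, assume that $\operatorname{rest}_v(A)\ne\emptyset$, and let $\omega$ be the largest ratio $v_j/u_j$ in this set. Put $v'_j=\min(v_j,\omega u_j)$ on $A$, and $v'_j=0$ elsewhere. Then $v'(A)\ge8\omega$, so
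$$\Gamma(v')-\Gamma^\circ(v')=\sum_j\frac{v_j'^2}{u_j}\le\omega\,v'(A)\le\frac{v'(A)^2}8\le\frac{\Gamma(v')}2.$$
Hence $\Gamma(v_{\operatorname{rest}_v(A)})\le\Gamma(v')\le2\Gamma^\circ(v')\le2\Gamma^\circ(v_A)$. ∎

• *A common scale for the two orders*

For each integer $s\ge0$, let $A_s$ be the largest set $A(\tau)$ with $q(\operatorname{rest}_q(A(\tau)))\le2^s$. Let $B_s$ be the largest set $B(\tau)$ with $q(B(\tau))\le2^s$. Either may be empty. Define
$$V_s=\operatorname{rest}_q(A_s)\cup B_s,\qquad U_s=\operatorname{rest}_c(F\setminus A_s),\qquad H_s=F\setminus(V_s\cup U_s).$$
The sets $V_s$ increase from $V_0=\emptyset$ to $V_{s^*}=F$ for some $s^*$, and the sets $U_s$ decrease. Moreover,
$$q(V_s)\le2^{s+1},\qquad u(H_s)\le17,\qquad|H_s|\le17\kappa.$$

For $s\ge1$, put $X_s=V_s\setminus V_{s-1}$ and $Y_s=H_s\setminus H_{s-1}\subseteq U_{s-1}$. Put also $Y_0=H_0$. The sets $X_s$ partition $F$. A task of $Y_t\cap X_\sigma$ belongs to $H_s$ exactly when $t\le s<\sigma$. In particular, the sets $Y_t$ are disjoint.

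• *Drawing $\delta$*

Let $\nu_\ell=N(2/3)^\ell$. For each nonempty $X_s$, draw two sequences of $N$ tasks of $X_s$, called *samples*. All draws are independent, with probabilities proportional to $q$. For $1\le s\le s^*$, let $\Omega_s$ consist of:

- the first $\lfloor\nu_{|s-s'|}\rfloor$ terms of both sequences of every $X_{s'}$;
- the tasks of $H_{s-1}\cup H_s$;
- the tasks $i\in Y_t$ with $t>s$ and $u_i>1/\nu_{t-s}$.

Since $\sum_{\ell\ge1}\nu_\ell=2N$, we have $|\Omega_s|\le10N+34\kappa+34N\le k-N$. For $j\in X_\sigma$, the indices $s$ with $j\in\Omega_s$ form an interval, which is empty or contains $\sigma$.

Draw $\delta_{\Omega_1}$ from $\pi_{\Omega_1}$. For $s=2,\dots,s^*$, draw the coordinates in $\Omega_s\setminus\Omega_{s-1}$ from $\pi_{\Omega_s}$, conditioned on those in $\Omega_s\cap\Omega_{s-1}$. Finally, draw each $j\in X_s\setminus\Omega_s$ independently from $\pi_{\Omega_s\cup\{j\}}$, conditioned on $\delta_{\Omega_s}$. By the interval property, every coordinate is drawn exactly once. Given the samples, consistency of the distributions $\pi_K$ ensures that
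$$\delta_{\Omega_s}\text{ has law }\pi_{\Omega_s},\quad\text{and}\quad\delta_{\Omega_s\cup\{j\}}\text{ has law }\pi_{\Omega_s\cup\{j\}}\text{ for every }j\in X_s.\tag{10}$$

In particular, $\mathbb E\delta_j=\mu_j$. Let $\epsilon_{ij}=\mathbb E\chi_i\chi_j-\tilde{\mathbb E}\chi_i\chi_j$, where $\mathbb E$ includes the choice of the samples. Then $\epsilon_{jj}=0$ and $|\epsilon_{ij}|\le2$. With $\operatorname{err}(A)=\sum_{A^<}q_iq_j\epsilon_{ij}$, we must prove that
$$\int\big(\operatorname{err}(A(\tau))+\operatorname{err}(B(\tau))\big)\,d\tau\le O(\Psi/N).\tag{11}$$

• *Accuracy of the samples*

Let $X_s\neq\emptyset$ and $Q=q(X_s)$. Let $i_1,\dots,i_m$ be the first $m$ terms of one sequence of $X_s$, where $1\le m\le N$. Define
$$Z_A=\sum_{j\in A\cap X_s}q_j\chi_j-\frac Qm\sum_{l\le m}\mathbb 1[i_l\in A]\,\chi_{i_l}.$$
The coefficient of each $\chi_j$ in $Z_A$ has mean zero over the samples.

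**Claim 2.** *If $A$ ranges over a fixed chain of sets, then $\big\|\max_A|Z_A|\big\|\le6Q/\sqrt m$.*

*Proof.* We use Doob's inequality: the largest absolute partial sum of independent centred variables has $L^2$ norm at most twice that of the full sum.

Let $\chi'_j$ be the mean of $\chi_j$ given the samples and $\delta_{\Omega_s}$. Under this conditioning, the variables $\chi_j-\chi'_j$ for $j\in X_s$ are independent and centred, and they vanish for $j\in\Omega_s$. Therefore
$$\mathbb E\max_A\Big(\sum_{A\cap X_s}q_j(\chi_j-\chi'_j)\Big)^2\le4\sum_{X_s}q_j^2\Big(1-\frac{q_j}Q\Big)^m\le\frac{4Q^2}m.$$

The remaining part of $Z_A$ depends only on the samples and $\delta_{\Omega_s}$. To bound it, consider an auxiliary experiment. Draw the samples, draw $m$ further independent tasks $i'_1,\dots,i'_m$ of $X_s$ in the same way, and draw the coordinates of $\Omega_s\cup\{i'_1,\dots,i'_m\}$ from the corresponding $\pi_K$. This set has at most $k$ tasks. The remaining part is the mean, given the original samples and $\delta_{\Omega_s}$, of
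$$\frac Qm\sum_{l\le m}\big(\mathbb 1[i'_l\in A]\,\chi_{i'_l}-\mathbb 1[i_l\in A]\,\chi_{i_l}\big).$$
By Jensen's inequality, it suffices to bound the largest absolute value of this expression.

By consistency, the joint law of the $2m$ tasks and their values is invariant under exchanging $i_l$ and $i'_l$. We may thus multiply the $m$ terms by independent uniform signs. Split the result into its primed and unprimed sums. Given the tasks and their values, Doob's inequality applies to each sum along the chain, so each maximum has norm at most $(Q/m)\cdot2\sqrt m$. The three bounds add up to $6Q/\sqrt m$. ∎

• *Pairs inside $V_S$*

**Claim 3.** *If $A\subseteq V_S$, then $\operatorname{err}(A)\le O(4^S/N)$.*

*Proof.* Take $s,s'\le S$ with $X_s$ and $X_{s'}$ nonempty. Let $Q=q(X_s)$, $Q'=q(X_{s'})$ and $\nu=\nu_{|s-s'|}$. We show that
$$\sum_{i\in A\cap X_s}\ \sum_{j\in A\cap X_{s'}}q_iq_j\epsilon_{ij}\le\frac{72\,QQ'}\nu.\tag{12}$$
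If $\nu<1$, this follows from $|\epsilon_{ij}|\le2$.

Otherwise let $m=\lfloor\nu\rfloor\ge\nu/2$. Form $Z_A$ from the first sequence of $X_s$, and $Z'_A$ from the second sequence of $X_{s'}$. The samples used lie in $\Omega_s\cap\Omega_{s'}$. By (10), given the samples, every term of $Z_AZ'_A$ with a sampled factor has the same mean under $\mathbb E$ and $\tilde{\mathbb E}$. The left-hand side of (12) is therefore
$$\mathbb E[Z_AZ'_A]-\mathbb E_{\text{samples}}\,\tilde{\mathbb E}[Z_AZ'_A].$$
The second term is zero, since the coefficient vectors of $Z_A$ and $Z'_A$ are independent and centred. The first is at most $36QQ'/m$, by Claim 2 and the Cauchy–Schwarz inequality. This proves (12).

Finally, $QQ'/\nu\le4^{\max(s,s')+1}(3/4)^{|s-s'|}/N$. Summing over $s,s'\le S$ proves the claim. ∎

For nonempty $B(\tau)$, let $S$ be least with $q(B(\tau))\le2^S$. Then $B(\tau)\subseteq V_S$, and $4^S\le16\,\Gamma(q_{B(\tau)})$ by Claim 1. Claim 3 and (9) give the tardy part of (11).

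For the early part, let $S(\tau)$ be the least $s\ge0$ with $A(\tau)\subseteq A_s$. If $S(\tau)\ge1$, then $q(\operatorname{rest}_q(A(\tau)))>2^{S(\tau)-1}$, and Claim 1 gives $4^{S(\tau)}\le32\,\Gamma^\circ(q_{A(\tau)})$. Hence
$$\int_{S(\tau)\ge1}4^{S(\tau)}\,d\tau\le64\Psi.\tag{13}$$
Since $V_0=\emptyset$, Claim 3 shows that the pairs inside $A(\tau)\cap V_{S(\tau)}$ contribute at most $O(\Psi/N)$ to (11).

• *The remaining pairs*

The set $A(\tau)\setminus V_{S(\tau)}$ is contained in $H_{S(\tau)}$, so its pairs have $\epsilon_{ij}=0$ by (10). There remain the pairs with $i\in A(\tau)\setminus V_{S(\tau)}$ and $j\in A(\tau)\cap X_s$, where $s\le S(\tau)$. Let $t$ be the index with $i\in Y_t$. If $t\le s$, or if $t>s$ and $u_i>1/\nu_{t-s}$, then $i\in\Omega_s$ and again $\epsilon_{ij}=0$.

Fix $s<t$ with $X_s\neq\emptyset$. Put $\nu=\nu_{t-s}$, $Q=q(X_s)$ and $Y=\{i\in Y_t:u_i\le1/\nu\}$. Since $i\in A(\tau)$ only for $\tau<a_i$, the contribution of these indices to (11) is at most
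$$E_{s,t}=\sum_{i\in Y}c_i\max_\tau\Big|\sum_{j\in A(\tau)\cap X_s}q_j\epsilon_{ij}\Big|.$$
We show that $E_{s,t}\le12\,Q\sqrt{\Gamma(c_{Y_t})}/\nu$.

→ If $\nu<1$, then $E_{s,t}\le2Q\,c(Y)\le4Q\sqrt{\Gamma(c_{Y_t})}$ by Claim 1.

→ If $\nu\ge1$, form $Z_A$ from $m=\lfloor\nu\rfloor$ samples of $X_s$. These samples and $Y_t$ lie in $\Omega_t$. As in Claim 3, the inner sum equals $\mathbb E[\chi_iZ_{A(\tau)}]$. Since $\mathbb EZ_{A(\tau)}=0$, it also equals $\pm\sqrt{u_i}\,\mathbb E[z_iZ_{A(\tau)}]$. Using $z_i\ge0$ and Claim 2,
$$E_{s,t}\le\frac1{\sqrt\nu}\,\mathbb E\Big[\max_\tau|Z_{A(\tau)}|\sum_{Y_t}c_iz_i\Big]\le\frac{6Q}{\sqrt{\nu m}}\,\Big\|\sum_{Y_t}c_iz_i\Big\|.$$
The law of $\delta_{Y_t}$ is $\pi_{Y_t}$. Splitting $Y_t$ by rare side bounds the last norm by $\sqrt{2\Gamma(c_{Y_t})}$, and $m\ge\nu/2$ gives the required bound.

Summing over $s<t$, the remaining pairs contribute at most
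$$O(1/N)\sum_t2^t\sqrt{\Gamma(c_{Y_t})},$$
where $t$ ranges over the indices $t\ge1$ with $Y_t\ne\emptyset$. For such $t$, let $\rho_t=\max\{a_j:j\notin A_{t-1}\}$.

If $\tau<\rho_t$, then $S(\tau)\ge t$. Thus (13) gives $\sum_t4^t\rho_t\le\frac43\cdot64\,\Psi$.

If $\tau<1/\rho_t$, then $F\setminus A_{t-1}\subseteq A'(\tau)$, so $Y_t\subseteq U_{t-1}\subseteq\operatorname{rest}_c(A'(\tau))$. The sets $Y_t$ are disjoint, so superadditivity, Claim 1 and (9) give
$$\sum_t\frac{\Gamma(c_{Y_t})}{\rho_t}=\int\sum_{t:\ \tau<1/\rho_t}\Gamma(c_{Y_t})\,d\tau\le2\int\Gamma^\circ(c_{A'(\tau)})\,d\tau\le4\Psi.$$
By the Cauchy–Schwarz inequality, $\sum_t2^t\sqrt{\Gamma(c_{Y_t})}=O(\Psi)$. This proves (11), and hence Lemma 9. ∎
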